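\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\MSE}[1]{\mathrm{MSE}(#1)}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Networked Information Aggregation via a One-Step Potential}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the learning model of Kearns, Roth, and Ryu, in which each agent in a directed acyclic graph regresses a label on a few features and on its parents' predictions. Their main theorem says that if every $M$ consecutive agents on a path of length $D$ together see all of the features, then the last agent has excess squared error $O(M/\sqrt D)$. Bateni et al.\ later iterated that argument to reach the optimal rate $O(M^2/D)$. We give one half-page argument that yields both bounds. It follows a single potential along the path: the residual multiplied by the agent's position, plus a bounded term recording the wait until each feature is next seen. One application of the Pythagorean theorem controls each step. The proof does not divide the path into blocks, search for a stretch of slow progress, or show that neighboring predictions are close. The same potential removes the logarithmic factors from the guarantee for randomly allocated features, and extends to general hypothesis classes.
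\end{abstract}

\section{Introduction}

Work on social learning, beginning with \citet{degroot}, asks whether parties who share their opinions but not their evidence can do as well as if they had pooled the evidence. \citet{krr} posed this question for regression. Agents occupy the vertices of a directed acyclic graph (DAG). Each one fits a least squares model to its own features and its parents' predictions, and passes on only its own prediction.

Their main theorem \citep[Corollary 3.10]{krr} shows that depth suffices for information to aggregate. Call a path \emph{$M$-covered} if every $M$ consecutive agents on it together observe all features. Suppose that the features have second moments at most $M_X^2$, and let $g$ be the best linear predictor whose coefficients have $\ell_1$ norm at most $\Lambda$. Then the prediction $f_D$ at the end of an $M$-covered path of $D$ agents satisfies
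\begin{equation}\label{eq:krr}
\MSE{f_D}\le \MSE{g}+2\Lambda M_X M\sqrt{\frac{2\,\MSE{f_0}}{D}},
\end{equation}
where $f_0$ is the initial prediction. Against the unconstrained optimum, \citet{rates} improved the excess error to $O(M^2/D)$ and showed that this rate is tight.

Both proofs locate a stretch of the path on which learning has nearly stopped, and then argue that learning can only stop near the optimum. We ask:
\begin{quote}
\textit{Is there a quantity that can be tracked one agent at a time, and that gives the optimal rate directly?}
\end{quote}

\subsection{Our Results and Techniques}

We exhibit such a quantity. It shows (Theorem~\ref{thm:main}) that for every linear $g$ with coefficient norm at most $\Lambda$,
\begin{equation}\label{eq:intro}
\sqrt{\MSE{f_D}}\le\sqrt{\MSE{g}}+\frac{(M-1)\Lambda M_X}{\sqrt D}.
\end{equation}
This implies \eqref{eq:krr}, under the same hypotheses and with a smaller constant. It also implies the optimal rate (Corollary~\ref{cor:main}). The rates are due to the authors cited above; our contribution is the proof. That proof is complete at the end of Section~\ref{sec:path} and uses no outside results.

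\paragraph{Intuition for the Potential.}
Suppose that the label $y$ equals $g$. If the $t$-th agent could form $(1-\frac1t)f_{t-1}+\frac1t g$, then the scaled residual $t(y-f_t)$ would never grow in norm. So we would like each agent to supply one copy of $g$, although it holds only some of the terms of $g$. In the analysis, we let agents pay in advance. An agent who sees a feature supplies that feature's term for itself, and also for each agent before the feature's next appearance. Let $h_t$ be the amount prepaid at position $t$. Coverage says that $\norm{h_t}=O(M)$. Our potential is the norm of
\[ w_t=t(y-f_t)+h_t . \]
The step from $w_{t-1}$ to $w_t$ lies in the span of agent $t$'s inputs, so the component orthogonal to that span does not change. Inside the span the residual contributes nothing, and only $h_t$ is left. Hence $\norm{w_t}^2\le\norm{w_{t-1}}^2+\norm{h_t}^2$, and summing gives $D\norm{y-f_D}=O(M\sqrt D)$.

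\paragraph{Comparison with the Earlier Proofs.}
The proof of \citet{krr} has four steps:
\begin{enumerate}
\item A decomposition bounds excess error by the correlation of the residual with $g$.
\item An identity equates each agent's improvement with its squared distance from its predecessor.
\item A telescoping sum and two uses of Cauchy--Schwarz transfer approximate multiaccuracy across a block of $M$ agents.
\item The pigeonhole principle finds a block with little improvement.
\end{enumerate}
\citet{rates} keep these steps and place them inside an induction that halves the path. Our proof of \eqref{eq:intro} uses none of the four steps and no halving. In their place are the definition of $h_t$ and the one-step inequality above.

\paragraph{Further Consequences.}
The later sections show that the potential also delivers the companion upper bounds of \citet{krr}. Section~\ref{sec:local} recovers their guarantee for a single subsequence, with the same constant. Section~\ref{sec:random} treats random feature allocation, with no $\log d$ factor. Section~\ref{sec:general} treats general hypothesis classes. We do not revisit their lower bounds or their finite-sample analysis.

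\subsection{Additional Related Work}

\paragraph{Networked Information Aggregation.}
The closest works are \citet{krr} and \citet{rates}. The latter construct, for $M\ge8$ and $D\ge M^2$, instances with a perfect linear predictor, constant $\Lambda$ and $M_X$, and error $\Omega(M^2/D)$. The last term of \eqref{eq:intro} is therefore tight up to a constant. Both they and \citet{pal} sharpen the analysis of the original lower bound instance. The block argument has been carried over to logistic loss \citep{binary,rates} and to finite samples \citep{finite}. Our argument relies on orthogonal projections, and we make no claim about logistic loss.

\paragraph{Greedy Approximation and Corrected Iterates.}
Both ingredients of the potential have precedents. Comparing an iterate with an average of the previous iterate and one new term is the idea behind the relaxed greedy approximation bounds of \citet{jones} and \citet{barron}, which are related to a sampling argument of Maurey. \citet{griebel} study subspace correction in a random order. In those works each new term is chosen greedily or at random, whereas here the order is adversarial. Adding a bounded correction to absorb uneven increments is also a familiar device. It appears in the coboundary method of \citet{gordin}, and in the virtual iterates used to analyze gradient descent with memory \citep{stich}. To our knowledge, these ideas have not previously been combined to analyze this model.

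\section{Preliminaries}

The features $x_1,\dots,x_d$ and the label $y$ are jointly distributed real random variables with finite second moments. We work in $L_2$, writing $\ip uv=\E[uv]$, $\norm u=\sqrt{\E[u^2]}$ and $\MSE f=\norm{y-f}^2$. Agents act in a topological order of a DAG. An agent's \emph{inputs} are the features it observes and the predictions of all of its parents. It predicts the linear combination of its inputs with the least MSE, which is the orthogonal projection of $y$ onto their span.

Fix a path $A_1\to\dots\to A_D$ in the DAG. Agent $A_t$ observes the features indexed by $S_t\subseteq[d]$, and may have parents off the path. Let $V_t$ be the span of its inputs, $f_t$ its prediction, and $r_t=y-f_t$ its residual. The initial prediction $f_0$ may be any element of $V_1$, such as $0$ or the prediction of a parent of $A_1$. By the definition of the model,
\begin{equation}\label{eq:model}
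f_{t-1},\,f_t\in V_t\qquad\text{and}\qquad r_t\perp V_t\qquad(1\le t\le D).
\end{equation}
In particular $\MSE{f_t}\le\MSE{f_{t-1}}$.

\begin{definition}[Coverage]
The path is \emph{$M$-covered} if $S_{t+1}\cup\dots\cup S_{t+M}=[d]$ whenever $0\le t\le D-M$.
\end{definition}

\begin{definition}[Weight of a Linear Predictor]
The \emph{weight} of $g=\sum_\ell\beta_\ell x_\ell$ is $B=\sum_\ell|\beta_\ell|\,\norm{x_\ell}$. If $\norm\beta_1\le\Lambda$ and $\E[x_\ell^2]\le M_X^2$ for all $\ell$, then $B\le\Lambda M_X$.
\end{definition}

\section{Linear Learners}

\subsection{A Structural Property of Projections}

We need one geometric fact.

\begin{lemma}\label{lem:step}
Let $V$ be a closed subspace, and let $w=r+h$ with $r\perp V$. If $w-v\in V$, then $\norm w^2\le\norm v^2+\norm h^2$.
\end{lemma}
\begin{proof}
The vector $w$ has the same projection onto $V^\perp$ as $v$, and the same projection onto $V$ as $h$. Apply the Pythagorean theorem.
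\end{proof}

\subsection{Analysis Along a Path}\label{sec:path}

Applying the lemma once per agent gives the main bound.

\begin{theorem}[Root Mean Squared Error on a Covered Path]\label{thm:main}
On an $M$-covered path of $D$ agents in any DAG, for every linear predictor $g=\sum_\ell\beta_\ell x_\ell$ of weight $B$,
\[ \norm{y-f_D}\le\norm{y-g}+\frac{(M-1)B}{\sqrt D}. \]
\end{theorem}

\begin{proof}
For $0\le t\le D$, define the \emph{wait} $a_t(\ell)$ to be the largest $k\in\{0,\dots,D-t\}$ such that none of $A_{t+1},\dots,A_{t+k}$ observes $x_\ell$. Set
\[ h_t=\sum_\ell a_t(\ell)\,\beta_\ell x_\ell,\qquad w_t=t\,r_t+h_t,\qquad\sigma=\norm{y-g}. \]
If $\ell\notin S_t$ then $a_{t-1}(\ell)=a_t(\ell)+1$, so $x_\ell$ cancels from $g+h_t-h_{t-1}$. That vector therefore lies in $V_t$, and so does
\[ w_t-(w_{t-1}+y-g)=(g+h_t-h_{t-1})+(t-1)f_{t-1}-tf_t . \]
Since $t\,r_t\perp V_t$, Lemma~\ref{lem:step} with $v=w_{t-1}+y-g$ gives
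\[ \norm{w_t}^2\le\bigl(\norm{w_{t-1}}+\sigma\bigr)^2+\norm{h_t}^2 . \]
We have $w_0=h_0$, and $(a+b)^2+c^2\le\bigl(a+\sqrt{b^2+c^2}\bigr)^2$ for $a\ge0$. So by induction,
\begin{equation}\label{eq:potential}
\norm{w_t}\le t\sigma+\sqrt{\norm{h_0}^2+\dots+\norm{h_t}^2}.
\end{equation}
By coverage every wait is at most $M-1$, so $\norm{h_t}\le(M-1)B$. Also $h_D=0$. At $t=D$, inequality \eqref{eq:potential} therefore gives $D\norm{r_D}\le D\sigma+(M-1)B\sqrt D$.
\end{proof}

Both known guarantees follow. Part 1 below contains \eqref{eq:krr}, and part 2 is the optimal rate of \citet{rates}.

\begin{corollary}[Excess Error in Terms of Depth and Coverage]\label{cor:main}
Consider an $M$-covered path of $D$ agents, with $\E[x_\ell^2]\le M_X^2$ for all $\ell$. Let $g=\beta^Tx$ with $\norm\beta_1\le\Lambda$.
\begin{enumerate}
\item We have $\MSE{f_D}\le\MSE g+2\Lambda M_X(M-1)\sqrt{\MSE{f_0}/D}$.
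\item If $g$ minimizes the MSE over all linear predictors, then $\MSE{f_D}\le\MSE g+\Lambda^2M_X^2(M-1)^2/D$.
\end{enumerate}
\end{corollary}

\begin{proof}
All real numbers $\rho,\sigma$ satisfy
\begin{equation}\label{eq:square}
\rho^2-\sigma^2\le2\rho(\rho-\sigma).
\end{equation}
For part 1, take $\rho=\norm{r_D}\le\sqrt{\MSE{f_0}}$ and $\sigma=\norm{y-g}$, and apply Theorem~\ref{thm:main}.

For part 2, every prediction in the DAG lies in the span of the features, and $y-g$ is orthogonal to that span. Replacing the label $y$ by $g$ thus changes no prediction, and Theorem~\ref{thm:main} gives $\norm{g-f_D}\le(M-1)\Lambda M_X/\sqrt D$. By the same orthogonality, $\MSE{f_D}-\MSE g=\norm{g-f_D}^2$.
\end{proof}

This completes the proof of the main theorem. The rest of the paper gives further uses of the potential.

\subsection{Guarantee for a Single Subsequence}\label{sec:local}

The argument is unchanged if the comparator varies with $t$, or if the multiplier of the residual starts from a positive value.

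\begin{lemma}[General Form of the Potential]\label{lem:general}
Suppose that closed subspaces $V_t$ and predictions $f_t$ satisfy \eqref{eq:model} for $1\le t\le n$. Let $g_1,\dots,g_n$ and $h_0,\dots,h_n$ in $L_2$ satisfy $h_0=h_n=0$ and $g_t+h_t-h_{t-1}\in V_t$. Then for every $T\ge0$,
\[ (T+n)\norm{r_n}\le\sum_{t=1}^n\norm{y-g_t}+\Bigl(T^2\norm{r_0}^2+\sum_{t=1}^n\norm{h_t}^2\Bigr)^{1/2}. \]
\end{lemma}
\begin{proof}
Let $w_t=(T+t)r_t+h_t$. Then
\[ w_t-(w_{t-1}+y-g_t)=(g_t+h_t-h_{t-1})+(T+t-1)f_{t-1}-(T+t)f_t\in V_t . \]
Lemma~\ref{lem:step} gives $\norm{w_t}^2\le(\norm{w_{t-1}}+\norm{y-g_t})^2+\norm{h_t}^2$. Now induct as for \eqref{eq:potential}, starting from $w_0=Tr_0$.
\end{proof}

A correction that vanishes at both ends is easy to write down. If $g=u_1+\dots+u_n$ with $\sum_t\norm{u_t}\le B$, then $h_t=(n-t)\sum_{s\le t}u_s-t\sum_{s>t}u_s$ satisfies
\begin{equation}\label{eq:block}
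h_0=h_n=0,\qquad g+h_t-h_{t-1}=n\,u_t,\qquad\norm{h_t}\le(n-1)B.
\end{equation}
This yields Theorem 3.9 of \citet{krr}. To apply it to a subsequence of a longer path, take $f_0$ to be the prediction of the preceding agent.

\begin{theorem}[Small Improvement Implies Small Excess Error]
Let $A_1\to\dots\to A_n$ be any path, and let $\epsilon=\MSE{f_0}-\MSE{f_n}$. If $g$ is a linear predictor of weight $B$ on the features in $S_1\cup\dots\cup S_n$, then
\[ \MSE{f_n}\le\MSE g+2B\sqrt{n\epsilon}. \]
\end{theorem}
\begin{proof}
Let $\rho=\norm{r_n}$, which we may assume is positive, and let $\sigma=\norm{y-g}$. Assign each term of $g$ to one agent who observes its feature, and let $u_t\in V_t$ be the sum of the terms assigned to $A_t$. By \eqref{eq:block} and Lemma~\ref{lem:general} with $g_t=g$, every $T>0$ satisfies
\[ (T+n)\rho\le n\sigma+\sqrt{T^2\rho^2+T^2\epsilon+n^3B^2}\le n\sigma+T\rho+\frac{T^2\epsilon+n^3B^2}{2T\rho}. \]
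Hence $2\rho(\rho-\sigma)\le T\epsilon/n+n^2B^2/T$. The infimum of the right side over $T>0$ is $2B\sqrt{n\epsilon}$. Apply \eqref{eq:square}.
\end{proof}

\subsection{Guarantee under Random Allocation}\label{sec:random}

Inequality \eqref{eq:potential} holds without any coverage assumption. It involves an average over the waits rather than the longest wait, so random allocations need no union bound.

\begin{theorem}[Random Feature Allocation]
Fix a path of $D$ agents, a linear predictor $g$ of weight $B$, and $\delta\in(0,1)$. Suppose that each agent observes each feature independently with probability $p>0$, and let $q=\max\{2,\lceil\ln(1/\delta)\rceil\}$. With probability at least $1-\delta$,
\[ \norm{y-f_D}\le\norm{y-g}+\frac{e\,qB}{p\sqrt D}. \]
\end{theorem}
\begin{proof}
Let $Z=\bigl(\frac1D\sum_{t=0}^{D-1}\norm{h_t}^2\bigr)^{1/2}$, with $h_t$ as in Theorem~\ref{thm:main}. By \eqref{eq:potential}, $\norm{r_D}\le\norm{y-g}+Z/\sqrt D$. We now take expectations over the allocation. Each wait satisfies $\Pr[a_t(\ell)\ge s]\le e^{-ps}$ for all real $s\ge0$, so $\E[a_t(\ell)^q]\le q!/p^q\le(q/p)^q$. Since $\norm{h_t}\le\sum_\ell a_t(\ell)|\beta_\ell|\norm{x_\ell}$, Minkowski's inequality gives $\E\norm{h_t}^q\le(qB/p)^q$. As $q\ge2$, Jensen's inequality gives $\E Z^q\le(qB/p)^q$. By Markov's inequality, $\Pr[Z>e\,qB/p]\le e^{-q}\le\delta$.
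\end{proof}

For fixed $\delta$, $B$ and $\norm y$, it follows from \eqref{eq:square} that depth $O(1/(p\eta)^2)$ suffices for excess error $\eta$. The depth in \citet[Theorem 3.13]{krr} has an additional factor of $(\log d+\log\frac1{p\eta})^2$.

\section{Extension to General Function Classes}\label{sec:general}

\subsection{The Algorithm and the Benchmark}

We follow the setup of \citet[Section 4]{krr}. Agent $A_t$ now holds a class $\mathcal H_t\subseteq L_2$ of functions of its features, and runs their Greedy Orthogonal Regression algorithm. It projects $y$ onto the span of a pool of functions, which at first holds its parents' predictions. It then repeatedly adds the member of $\mathcal H_t$ most correlated with the residual and projects again, stopping when every correlation is below a threshold $\Delta$. We take $f_0=0$, and use only what this description says about the output:
\begin{equation}\label{eq:greedy}
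\ip{r_t}{f_t}=\ip{r_t}{f_{t-1}}=0,\qquad|\ip{r_t}{\phi}|\le\Delta\quad\text{for all }\phi\in\mathcal H_t .
\end{equation}
The classes are drawn independently from a distribution $\mathcal D_H$.

\begin{definition}[Benchmark]
Fix $M$, $\Lambda$ and $B_g$, and put $B=\Lambda B_g$. A predictor is \emph{admissible} for a collection of classes if it is a finite sum $\sum_i\beta_i\phi_i$, where each $\phi_i$ belongs to one of the classes, $\norm{\phi_i}\le B_g$, and $\norm\beta_1\le\Lambda$. Let $\mu$ be the expectation, over $M$ independent classes from $\mathcal D_H$, of the least MSE of an admissible predictor. As in \citet{krr}, we take this minimum to be attained.
\end{definition}

\subsection{Overall Guarantee}

Each group of $M$ agents now has its own best predictor. Since Lemma~\ref{lem:general} lets the comparator vary, the last agent competes with the average of their errors.

\begin{theorem}[Guarantee for Greedy Orthogonal Regression]\label{thm:greedy}
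Fix a path of $D\ge M$ agents and $\delta\in(0,1)$, and let $\kappa=\ln(1/\delta)$. With probability at least $1-\delta$,
\[ \MSE{f_D}\le\mu+2\Lambda\Delta+2BM\sqrt{\frac{(2+\kappa)\,\MSE{f_1}}{D}}. \]
\end{theorem}

\begin{proof}
Let $V_t=r_t^\perp$. By \eqref{eq:greedy} these subspaces satisfy \eqref{eq:model}, so the errors are non-increasing. Let $K=\lfloor D/M\rfloor$ and $n=KM\ge D/2$. It suffices to bound $\rho=\norm{r_n}$, and we may assume that $\rho>0$.

Divide the first $n$ agents into $K$ consecutive groups of size $M$. Let $g^{(b)}$ be the best admissible predictor for group $b$, and let $\sigma_b=\norm{y-g^{(b)}}$. Assign each term of $g^{(b)}$ to an agent of the group whose class contains its function, and let $u_t$ be the sum assigned to $A_t$. Apply \eqref{eq:block} to each group and concatenate. This gives $h_0=h_n=0$ and $\norm{h_t}\le(M-1)B$, with $g^{(b)}+h_t-h_{t-1}=Mu_t$ for $t$ in group $b$. For such $t$, define
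\[ g_t=g^{(b)}-\frac{M\ip{u_t}{r_t}}{\norm{r_t}^2}\,r_t . \]
Then $g_t+h_t-h_{t-1}\in V_t$ and $\norm{y-g_t}\le\sigma_b+M|\ip{u_t}{r_t}|/\rho$. By \eqref{eq:greedy}, the numbers $|\ip{u_t}{r_t}|$ sum to at most $\Lambda\Delta$ over each group. Lemma~\ref{lem:general} with $T=0$ now gives
\[ \rho\le\frac1K\sum_{b=1}^K\sigma_b+\frac{\Lambda\Delta}{\rho}+\frac{(M-1)B}{\sqrt n}. \]

The $\sigma_b$ are i.i.d.\ with mean at most $\sqrt\mu$. They lie in $[\norm y-B,\norm y]$, because $0$ is admissible and every admissible predictor has norm at most $B$. By the inequality of \citet{hoeffding}, the average of $K$ independent variables in an interval of length $B$ exceeds its mean by more than $B\sqrt{\kappa/(2K)}$ with probability at most $e^{-\kappa}=\delta$. Outside that event,
\[ \rho-\sqrt\mu-\frac{\Lambda\Delta}\rho\le\frac B{\sqrt K}\Bigl(\sqrt{M-1}+\sqrt{\kappa/2}\Bigr)\le B\sqrt{\frac{M(1+\kappa/2)}K}\le BM\sqrt{\frac{2+\kappa}D}, \]
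where the middle step is Cauchy--Schwarz. Multiply by $2\rho$, and use \eqref{eq:square} and $\rho\le\norm{r_1}$.
\end{proof}

\begin{remark}[Comparison of Parameters]
Theorem 4.11 of \citet{krr} sets $\Delta=\gamma$ and $L=kM$, where $k=\max\{1,\kappa/\ln(1+\gamma/C)\}$ and $C$ serves in their proof as a bound on the errors along the path. For $D\ge LC/\eta$, it gives the bound $\mu+\gamma+2B\gamma+2B\sqrt{L\eta}$, which is trivial unless $\gamma\le C$. If $\gamma\le C$ and $\delta\le1/4$, then $k\ge\max\{2,\kappa\}$, so $2+\kappa\le k^2$. The last term of Theorem~\ref{thm:greedy} is then at most $2B\sqrt{L\eta}$. For $\delta>1/4$ it is at most twice that. Their proof bounds the correlations in \eqref{eq:greedy} by $\gamma B_g$ rather than $\gamma$, and with that normalization our middle term is their $2B\gamma$.
\end{remark}

\end{document}
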